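# Universal lower bounds in Bahadur–Kiefer theory for absolutely regular sequences

Claude

*Autonomous unpublished manuscript*

Consider a stationary, absolutely regular sequence with a continuous marginal distribution and no assumption on the mixing rate. We show that, almost surely, its uniform Bahadur–Kiefer remainder is at least $n^{-1/4}(\log n)^{1/4-o(1)}$ and its Kolmogorov distance is at least $n^{-1/2}(\log n)^{-1/2-o(1)}$. We construct one such sequence that attains both logarithmic exponents, so the i.i.d. rates can be beaten. If the mixing coefficients are $O((\log m)^{-a})$ with $a>1$, then the i.i.d. almost sure orders cannot be improved. We also show that the lower half of Stute's law for the oscillation modulus holds, with its exact constant, under absolute regularity alone.

*Keywords:* absolute regularity; Bahadur representation; discrepancy; empirical processes; linear processes; oscillation modulus; sample quantiles

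## 1. Introduction

Let $\{X_t,t\in\mathbb Z\}$ be a strictly stationary sequence with continuous distribution function $F$, and put $U_t=F(X_t)$. Let $E_n$ be the empirical distribution function of $U_1,\dots,U_n$ and let $V_n(y)=\inf\{x:E_n(x)\ge y\}$. The *uniform empirical* and *uniform quantile* processes are

$$\alpha_n(y)=n^{1/2}(E_n(y)-y),\qquad u_n(y)=n^{1/2}(y-V_n(y)),\qquad y\in(0,1).$$

Write $\|\cdot\|$ for the supremum norm on $(0,1)$ and $\|\cdot\|_G$ for the supremum norm on a subset $G$. The *Bahadur–Kiefer remainder* and the *oscillation modulus* are

$$R_n=\|\alpha_n-u_n\|,\qquad \omega_n(h)=\sup_{|x-y|\le h}|\alpha_n(x)-\alpha_n(y)|.$$

Suppose first that the $X_t$ are i.i.d. The theory begun by Bahadur [2] and Kiefer [9] leads to the ratio law

$$\frac{n^{1/4}R_n}{(\|\alpha_n\|\log n)^{1/2}}\to1\qquad\text{a.s.},\tag{1}$$

whose proof was completed by Deheuvels and Mason [6]. In particular, $R_n=n^{-1/4}(\log n)^{1/2+o(1)}$ and $\limsup R_n/b_n=2^{-1/4}$, where

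$$b_n=n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}.$$

Stute [14] proved that $\omega_n(h_n)\sim(2h_n\log(1/h_n))^{1/2}$ almost surely if $h_n$ and $nh_n$ are monotone and

$$nh_n/\log n\to\infty,\qquad \log(1/h_n)/\log\log n\to\infty.\tag{2}$$

Much work has gone into recovering these rates under dependence. Babu and Singh [1] treated mixing sequences. For linear processes, Wu [16] came close to the rate $b_n$ and Kulik [10] attained it. Wu [17] obtained the i.i.d. order of $\omega_n$ for a class of causal processes.

These results are upper bounds. They are called optimal because they agree with the i.i.d. case, which presumes that dependence cannot help. But it can: if $U_t=U_0+t\sqrt2$ modulo 1, then $\|\alpha_n\|$ and $R_n$ are both $O(n^{-1/2}\log n)$. Mixing does not obviously rule out such cancellation. Partial sums of a mixing sequence may be tight (see [4]), and the spectral density of an absolutely regular Gaussian sequence may vanish at the origin (see [8]). We know of no earlier lower bound for $R_n$ that holds for every sequence satisfying a mixing condition with no rate.

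The purpose of this paper is to determine how much dependence can help under absolute regularity. It can reduce $\|\alpha_n\|$ by a factor $(\log n)^{1/2+o(1)}$ and $R_n$ by a factor $(\log n)^{1/4+o(1)}$, and by no more (Theorems 2.1 and 2.3). In the range (2), it cannot even reduce the constant in Stute's law (Theorem 2.2). A logarithmic mixing rate suffices to make $b_n$ unimprovable (Theorem 2.4). This proves the optimality of the rate in [10] for each process of that class which is invertible and has an $L^1$-Lipschitz innovation density (Remark 6.1).

Without a mixing rate, neither a central limit theorem nor useful moment bounds are available. We work instead with a capped quadratic variation of the empirical process in the space variable. It is superadditive over independent blocks of time, and its loss under dependence is controlled by mutual information. The main point is that all cells and all time scales share one small budget of information between past and future. As a result, $k$ cells keep their variance for about $k$ doublings of the sample size. This is the source of the factor $(\log n)^{-1/2}$.

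Throughout, $C$ and $c$ are positive constants that may change from line to line. We write $H$ for entropy and $I$ for mutual information. Intervals of time are sets of integers.

## 2. Results

Let $\beta(m)$ be the total variation distance between the joint law of $(U_t)_{t\le0}$ and $(U_t)_{t\ge m}$ and the product of their laws. The standing assumption is

$$\{X_t\}\text{ is strictly stationary},\qquad F\text{ is continuous},\qquad \beta(m)\to0.\tag{3}$$

**Theorem 2.1.** *Assume (3). For every $\varepsilon>0$, almost surely for all large $n$,*

$$\|\alpha_n\|\ge(\log n)^{-1/2-\varepsilon},\qquad R_n\ge n^{-1/4}(\log n)^{1/4-\varepsilon}.$$

The next theorem gives one-sided versions of Stute's law and of (1).

**Theorem 2.2.** *Assume (3).*

(i) *If $h_n$ satisfies (2), then*
$$\liminf_{n\to\infty}\frac{\omega_n(h_n)}{(2h_n\log(1/h_n))^{1/2}}\ge1\qquad\text{a.s.}$$

(ii) *There are non-random compact sets $G\subset(0,1)$, of Lebesgue measure arbitrarily close to 1, such that*
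$$\liminf_{n\to\infty}\frac{n^{1/4}R_n}{(\|\alpha_n\|_G\log n)^{1/2}}\ge\frac12\qquad\text{a.s.}$$

Both exponents in Theorem 2.1 are sharp.

**Theorem 2.3.** *There is a sequence satisfying (3) such that, for every $\varepsilon>0$, almost surely for all large $n$,*

$$\|\alpha_n\|\le(\log n)^{-1/2+\varepsilon},\qquad R_n\le n^{-1/4}(\log n)^{1/4+\varepsilon}.$$

Such a sequence must mix very slowly.

**Theorem 2.4.** *Assume (3) and $\beta(m)=O((\log m)^{-a})$ for some $a>1$. Then, almost surely,*

$$\limsup_{n\to\infty}\frac{\|\alpha_n\|}{(\log\log n)^{1/2}}>0,\qquad \limsup_{n\to\infty}\frac{R_n}{b_n}>0.$$

## 3. Proofs of Theorems 2.1 and 2.2

We first introduce the capped variance (Section 3.1) and the times at which the sequence can be cut (Section 3.2). Section 3.3 shows that the capped quadratic variation is asymptotically at least its i.i.d. value. Section 3.4 turns this into an almost sure bound on increments, and Section 3.5 deduces the theorems.

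We use the chain rule for information and its consequence

$$I(X;Y\mid X',Y',\mathcal A)\le I(X,X';Y,Y'\mid\mathcal A).\tag{4}$$

We also use Berbee's coupling lemma [3]: successive blocks of the sequence can be coupled with independent copies so that a block preceded by a gap of length $p$ differs from its copy with probability at most $\beta(p)$.

### 3.1. A capped variance

Let $g$ be a standard normal variable independent of everything else. For a random variable $X$, a $\sigma$-field $\mathcal A$ and $\sigma>0$, put

$$v_\sigma(X\mid\mathcal A)=\mathrm E\operatorname{Var}(X\mid X+\sigma g,\mathcal A)=\sigma^2\,\mathrm E\operatorname{Var}(g\mid X+\sigma g,\mathcal A).$$

This quantity lies in $[0,\sigma^2]$ and does not increase when $\mathcal A$ is enlarged. It is unchanged when an $\mathcal A$-measurable variable is added to $X$. It equals the mean of $v_\sigma$ over the conditional laws of $X$ given $\mathcal A$.

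For independent $X$ and $X'$, observing the two noisy variables separately gives

$$v_{\sqrt2\sigma}(X+X')\ge v_\sigma(X)+v_\sigma(X').\tag{5}$$

This is the estimation-theoretic form of Stam's inequality used in [15].

Let $N=(N_0,N_1,\dots,N_k)$ be integer valued, where $N_0$ may itself be a vector. Write $N_{<i}=(N_0,\dots,N_{i-1})$ and define the *capped quadratic variation*

$$\mathcal V_\sigma(N\mid\mathcal A)=\sum_{i=1}^kv_\sigma(N_i\mid N_{<i},\mathcal A).$$

Put $\tau(T)=\mathrm E[g^2;|g|>T]\le Ce^{-T^2/4}$. The next two lemmas are proved in the Appendix.

**Lemma 3.1.** *Let $T\ge1$.*

(a) *For any random element $Y$,*
$$\mathcal V_\sigma(N\mid\mathcal A,Y)\ge\mathcal V_\sigma(N\mid\mathcal A)-\sigma^2\{4T^2I(N;Y\mid\mathcal A)+2k\tau(T)\}.$$

(b) *With $I=I(N;N'\mid\mathcal A)$,*
$$\mathcal V_{\sqrt2\sigma}(N+N'\mid\mathcal A)\ge\mathcal V_\sigma(N\mid\mathcal A)+\mathcal V_\sigma(N'\mid\mathcal A)-C\sigma^2\{T^2(kI)^{1/2}+k\tau(T)^{1/2}\}.$$

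(c) *If $\mathrm E\min(1,|X-X'|/\sigma)\le\vartheta\le1$, then $|v_\sigma(X)-v_\sigma(X')|\le C\sigma^2\vartheta\log(e/\vartheta)$.*

**Lemma 3.2.** *Given $\kappa,\varepsilon\in(0,1)$, there are $u_0,c>0$ with the following property. If $Z_1,\dots,Z_L$ are independent, $\sum_bv_\sigma(Z_b)\ge\kappa L\sigma^2$ and $u_0\le u\le cL^{1/2}$, then for every real $z$,*

$$P\Big(\Big|\sum_bZ_b-z\Big|\ge(1-\varepsilon)u\sigma(\kappa L)^{1/2}\Big)\ge e^{-u^2/2}.$$

### 3.2. Good cuts

Fix $\delta\in(0,1/10)$ and choose $m$ with $2\beta(m)\le\delta^3$. Let $\mathcal C$ be a finite set of integers that are more than $m$ apart. Deleting the times $(z,z+m]$, $z\in\mathcal C$, splits the sequence $(U_t)$ into pieces. Let $Q_{\mathcal C}$ be the law under which these pieces are independent and keep their own distributions.

The Hahn decomposition of $P-(1+\delta)Q_{\{0\}}$, on the $\sigma$-field of the two pieces, gives an event $B_0$ with

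$$P(B_0\cap\cdot)\le(1+\delta)Q_{\{0\}},\qquad P(B_0^c)\le2\beta(m)/\delta\le\delta^2.$$

Let $B_z$ be its translate. Call $z$ *good* if

$$P(B_z\mid U_t,\ t>a)\ge1-\delta\qquad\text{for all }a\le z.$$

By Doob's inequality, $z$ is good with probability at least $1-\delta$. By martingale convergence, $B_z$ occurs almost surely when $z$ is good.

Call $z$ *regular* if, for every $l\ge0$, at least half of the points of $[z,z+l]$ and at least half of the points of $[z-l,z]$ are good. A regular point is good. By the maximal ergodic theorem, $z$ is regular with probability at least $1-4\delta$.

**Lemma 3.3.** (a) *For every event $D$ determined by the pieces,*
$$P(D,\ \text{all }z\in\mathcal C\text{ are good})\le e^{3\delta|\mathcal C|}Q_{\mathcal C}(D).$$

(b) *Let $\xi_t$ be a function of $U_t$ with at most $q$ values. Let $D$ be any event on which at least one tenth of the points of $[a,b]$ are good, where $a=b$ is allowed. Then, under $P(\cdot\mid D)$,*
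$$I(\xi_{\le a};\xi_{>b}\mid\xi_{(a,b]})\le\log(200/P(D))+m\log q.$$

**Proof.** (a) Let $z^-$ be the predecessor of $z$ in $\mathcal C$, with $z^-=-\infty$ for the first point. The event
$$B_z'=\{P(B_z\mid U_t,\ t>z^-+m)\ge1-\delta\}$$
occurs when $z$ is good. If $f\ge0$ depends only on the times in $(z^-+m,z]\cup(z+m,\infty)$, then

$$\mathrm E[f;B_z']\le(1-\delta)^{-1}\mathrm E[f;B_z]\le e^{3\delta}\int f\,dQ_{\{z\}}.$$

The events $B'$ attached to later points depend only on times after $z+m$. So the inequality can be applied successively from left to right.

(b) Work under $P(\cdot\mid D)$ and put $K=b-a+1$. Given the sequence $U=(U_t)$, choose $Z$ uniformly among the good points of $[a,b]$. Then $I(U;Z)\le\log10$.

Let $\pi$ be the law of $Z$. By (a), the law of the two pieces given $Z=z$ is at most $20/(KP(D)\pi(z))$ times the product measure $Q_{\{z\}}$. Hence

$$I(\xi_{\le Z};\xi_{>Z+m}\mid Z)\le\log(20/P(D))+H(Z)-\log K\le\log(20/P(D)).$$

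Restoring the $m$ deleted symbols adds at most $m\log q$. By (4), the quantity to be estimated is at most $I(U;Z)+I(\xi_{\le Z};\xi_{>Z}\mid Z)$. □

### 3.3. The quadratic variation of the counts

Let $\varphi_s(u)$ be the total variation distance between the law of $(U_t)_{t\ge s}$ given $U_0=u$ and its unconditional law, plus the same distance for $(U_t)_{t\le-s}$. Put

$$\psi_{s,w}(u)=P(0<|U_t-u|\le w\text{ for some }|t|<s\mid U_0=u).$$

The functions $\varphi_s$ decrease to 0 in $L^1$, because $\int\varphi_s\le2\beta(s)$. For fixed $s$, so do the $\psi_{s,w}$ as $w\downarrow0$. By the weak type inequality, their uncentered Hardy–Littlewood maximal functions $\varphi_s^*$ and $\psi_{s,w}^*$ decrease to 0 almost everywhere.

From now on, $G\subset(0,1)$ is any compact set of positive measure on which each of these convergences is uniform. By Egorov's theorem, its measure can be arbitrarily close to 1.

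A *system* is a family of disjoint intervals of two kinds:

- *cells* $A_1,\dots,A_k$ of common length $h$, contained in an interval $A\subset[0,1]$ that meets $G$ and has length at most $4kh$;
- at most $k^{10}$ *auxiliary intervals*, of total length at most $kh/(\log k)^2$.

Let $\xi_t$ record which of these intervals, if any, contains $U_t$. It takes at most $q=k^{11}$ values. For a set $J$ of times, let $N_i(J)$ be the number of visits to $A_i$ during $J$. Let $N_0(J)$ be the vector of the numbers of visits to the auxiliary intervals. Put $n_0=\lceil1/h\rceil$.

**Lemma 3.4.** *For every $\varepsilon>0$ there is $M\ge1$ such that*
$$\mathcal V_{\sqrt M}(N((0,n_0]))\ge(1-\varepsilon)k$$
*for all systems with $k$ sufficiently large and $kh$ sufficiently small.*

**Proof.** Put $w=kh$. The symbol $o(\cdot)$ refers to $k\to\infty$ and $w\to0$, uniformly over systems. Let

$$p=\lceil w^{-1/2}\rceil,\qquad \theta=\beta(p)^{1/2}+w^{1/4},\qquad \ell=\lceil\theta/w\rceil.$$

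Divide $(0,n_0]$ into $B\sim k/\theta$ blocks of length $\ell$ separated by gaps of length $p$, and a remainder shorter than $\ell+p$. Let $Z$ be the number of visits of a block to the cells, so that $\mathrm EZ\sim\theta$.

Call a block *$s$-simple* if it visits exactly one cell, at most $2s$ times. Suppose that $U_t$ lies in a cell and its block is not $s$-simple. Then the block either visits $A$ at a time at distance at least $s$ from $t$, or visits $A\setminus\{U_t\}$ at a closer time. Summing over $t$ gives, for fixed $s$,

$$\mathrm E[Z;\text{not }s\text{-simple}]\le\ell|A|\big(\|\varphi_s^*\|_G+2\ell|A|+\|\psi^*_{s,4w}\|_G\big)\le4\theta\big(\|\varphi_s^*\|_G+o(1)\big).\tag{6}$$

Since $s$ is arbitrary, $\mathrm E[Z;D]=o(\theta)$ uniformly over events with $P(D)\le\theta^2$.

Couple the blocks with i.i.d. copies, each differing from its original with probability at most $\beta(p)\le\theta^2$. Then add or remove copies so that their number is an independent Poisson variable with mean $B$. Let $N^*$ be the resulting vector of cell counts, and let $\Delta=(N_i-N_i^*)_{1\le i\le k}$.

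The coupling contributes $o(B\theta)$ to $\mathrm E\sum_i|\Delta_i|$. The change in the number of blocks contributes $O(\theta B^{1/2})$, and the gaps and the remainder contribute $O((Bp+\ell)w)$. All three terms are $o(k)$, so $H(\Delta)=o(k)$. The auxiliary intervals receive at most $2k/(\log k)^2$ visits on average, so $H(N_0)=O(k/\log k)$.

Fix $s$ with $4\|\varphi_s^*\|_G<\varepsilon/3$. Write $N^*=S+S'$, where $S$ comes from the $s$-simple blocks. By Poisson splitting, $S_1,\dots,S_k,S'$ are independent. Each $S_i$ is compound Poisson with jumps in $\{1,\dots,2s\}$ and mean at most 2. By (6),

$$\sum_i\operatorname{Var}S_i\ge\sum_i\mathrm ES_i\ge(1-\varepsilon/3-o(1))k.$$

The fourth moments of the $S_i$ are bounded in terms of $s$, and the law of $(S_i,S_i+\sigma g)$ is within $O(1/\sigma)$ of the product of its marginals in total variation. Hence $\operatorname{Var}S_i-v_\sigma(S_i)\to0$ uniformly as $\sigma\to\infty$. Choose $\sigma^2=M$ so that this difference is at most $\varepsilon/3$. By Lemma 3.1(a),

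$$\mathcal V_\sigma(N)\ge\sum_iv_\sigma(S_i\mid S_{<i},S',\Delta,N_0)\ge\sum_iv_\sigma(S_i)-M\{4T^2o(k)+2k\tau(T)\}.$$

A large fixed $T$ completes the proof. □

To reach longer times we use blocks of Cantor type, as in [11]. Define

$$d_j=\lceil n_j/k\rceil,\qquad n_{j+1}=2n_j+2d_j,\qquad \sigma_j^2=M2^j.$$

Fix $\gamma>0$. If $(\log n_r)^{1+\gamma}\le k$, then $r\le2\log n_r=o(k)$. Therefore $n_rh\sim2^r$ as $k\to\infty$ and $kh\to0$.

**Proposition 3.5.** *For all $\varepsilon,\gamma>0$ there is $M\ge1$ such that*
$$\mathcal V_{\sigma_r}(N((0,n_r]))\ge(1-\varepsilon)k2^r$$
*for all systems with $k$ sufficiently large and $kh$ sufficiently small, and all $r$ with $(\log n_r)^{1+\gamma}\le k$.*

**Proof.** We may assume $\varepsilon<1$. Take $M$ from Lemma 3.4 with $\varepsilon/3$, and use the good cuts with $\delta=\varepsilon/(30M)$. Constants may depend on $M$ and $m$. We apply Lemma 3.1 with $T=4(\log k)^{1/2}$, so that $k\tau(T)^{1/2}=O(1)$. Note that $d_j\ge1/(kh)$ is large.

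*Step 1: trimming.* For $J=(a,b]$ of length $n_j$, let $J^\circ=(a^\circ,b^\circ]$, possibly empty, where

$$a^\circ=\max(a,\ \text{first regular point}\ge a-d_j),\qquad b^\circ=\min(b,\ \text{last regular point}\le b+d_j).$$

By stationarity, the number

$$\Phi_j=\mathcal V_{\sigma_j}\big(N(J)\mid J^\circ,(\xi_t)_{t\notin J^\circ}\big)$$

does not depend on the position of $J$. It is at most $\mathcal V_{\sigma_j}(N(J))$, so it suffices to bound $\Phi_r$ from below.

For $j=0$, condition on whether $a$ and $b$ are both regular. This fails with probability at most $8\delta$. When it holds, $J^\circ=J$, and the information between $\xi_J$ and the other symbols is $O(\log k)$ by Lemma 3.3(b). Lemmas 3.1(a) and 3.4 give

$$\Phi_0\ge(1-\varepsilon/3)k-8\delta Mk-C\log^2k\ge(1-2\varepsilon/3)k.\tag{7}$$

*Step 2: describing the cuts.* For each $j<r$, place an interval of length $n_{j+1}$ around the origin:

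$$J=J_1\cup(-d_j,d_j]\cup J_2,\qquad J_1=(-d_j-n_j,-d_j],\qquad J_2=(d_j,d_j+n_j].$$

Since $d_j\le d_{j+1}$, we have $J_1^\circ\cup J_2^\circ\subset J^\circ$.

Let $\rho(z)$ be the distance from $z$ to the nearest regular point. Let $l\ge1$ be the smallest power of 2 with $l\ge\rho(0)$. Define

$$\mathcal D_j=\{J_1^\circ=J_1,\ J_2^\circ=J_2,\ 2l\le d_j\},\qquad \mathcal E_j=\{\rho(0)\le3n_j\}\setminus\mathcal D_j.$$

On $\mathcal D_j$ we also have $J^\circ=J$. Outside $\mathcal D_j\cup\mathcal E_j$, all three trimmed intervals are empty.

On $\mathcal E_j$, either $2l>d_j$, or one of the four windows of length $d_j$ adjacent to $J_1$ and $J_2$ contains no regular point. So $d_j/5<\rho(z)\le5n_j$ for $z=0$ or for the midpoint $z$ of one of these windows. A given value of $\rho$ lies in this range for $O(\log k)$ indices $j$. By stationarity,

$$\sum_{j<r}P(\mathcal E_j)\le5\sum_jP(d_j/5<\rho(0)\le5n_j)\le C\log k.\tag{8}$$

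Let $Y$ consist of $\min(l,n_r)$ and the indicators of all the $\mathcal E_j$. It determines every $\mathcal D_j$. An event of probability $p$ has entropy at most $p(1+\log k)+1/k$, so (8) gives $H(Y)\le C\log^2k$.

Let $Y_j=Y$ outside $\mathcal E_j$. On $\mathcal E_j$, let $Y_j$ also record $J^\circ$, $J_1^\circ$, $J_2^\circ$ and, if $J_1^\circ\ne\emptyset$, the last regular point $z^*\le0$. This point then lies in $(-2n_j,0]$ and separates $J_1^\circ$ from $J_2^\circ$. Thus $Y_j$ always determines the three trimmed intervals, and

$$H(Y_j)\le H(Y)+CP(\mathcal E_j)\log n_r.$$

On $\{Y_j=y\}$, put $\lambda_j=\log k+\log(1/P(Y_j=y))$. Then $\mathrm E\lambda_j=\log k+H(Y_j)$, and

$$\sum_{j<r}\mathrm E\lambda_j\le C\log n_r\log^2k.\tag{9}$$

*Step 3: one doubling.* Conditioning on $Y_j$ can only decrease $\Phi_{j+1}$. Fix a value $y$, and write $I^y$ for information under $P(\cdot\mid Y_j=y)$.

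Suppose that $y$ belongs to $\mathcal E_j$. Enlarge the conditioning to $\mathcal A=\sigma(\xi_t:t\notin J_1^\circ\cup J_2^\circ)$. By (4) and Lemma 3.3(b) at the point $z^*$,

$$I^y(N(J_1);N(J_2)\mid\mathcal A)\le C\lambda_j.$$

The left side is zero if $J_1^\circ$ is empty.

Suppose that $y$ belongs to $\mathcal D_j$, and write $J=(a,b]$. By the definition of regular points, at least one tenth of each of $[a-2d_j,a]$ and $[b,b+2d_j]$ is good. By (4) and Lemma 3.3(b), the information between $\xi_J$ and the symbols outside $(-2n_j,2n_j]$, given those in $(-2n_j,2n_j]\setminus J$, is at most $C\lambda_j$. By Lemma 3.1(a), we may drop the former from the conditioning at a cost of $C2^j\lambda_j\log k$. We then enlarge the conditioning to

$$\mathcal A=\sigma\big(\xi_t:t\in(-2n_j,2n_j]\setminus(J_1\cup J_2)\big).$$

By (4),

$$I^y(N(J_1);N(J_2)\mid\mathcal A)\le I_j:=I^y\big(\xi_{(-2n_j,-d_j]};\xi_{(d_j,2n_j]}\mid\xi_{(-d_j,d_j]}\big).$$

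In both cases $N(J)-N(J_1)-N(J_2)$ is $\mathcal A$-measurable, so Lemma 3.1(b) applies. In the resulting term for $J_i$, enlarge $\mathcal A$ to all symbols outside $J_i^\circ$. For the remaining values of $y$, all three terms vanish.

Now average over $y$ and remove $Y_j$ from the conditioning by Lemma 3.1(a). This gives

$$\frac{\Phi_{j+1}}{2^{j+1}}\ge\frac{\Phi_j}{2^j}-C\log k\,\Big\{\mathrm E\lambda_j+k^{1/2}\mathrm E[\lambda_j^{1/2};\mathcal E_j]+k^{1/2}\mathrm E[I_j^{1/2};\mathcal D_j]\Big\}.\tag{10}$$

*Step 4: summing over scales.* On $\mathcal D_j$ we have $Y_j=Y$, so all the $I_j$ are computed under the same conditional law. By the chain rule,

$$I_j=\sum_{-2n_j<s\le-d_j}\ \sum_{d_j<t\le2n_j}I^y(\xi_s;\xi_t\mid\xi_{(s,t)}).$$

A pair $(s,t)$ occurs only if $2d_j<t-s<4n_j$, hence for $O(\log k)$ indices $j$. Every pair that occurs on $\mathcal D_j$ has $s\le-2l$ and $t>2l$. Therefore, if some $\mathcal D_j$ occurs,

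$$\sum_jI_j1_{\mathcal D_j}\le C\log k\cdot I^y\big(\xi_{\le-2l};\xi_{>2l}\mid\xi_{(-2l,2l]}\big).$$

There is a regular point in $[-l,l]$, so at least one tenth of $[-2l,2l]$ is good. Lemma 3.3(b) yields

$$\sum_{j<r}\mathrm E[I_j;\mathcal D_j]\le C\log k\,(\log k+H(Y))\le C\log^3k.\tag{11}$$

Sum (10) over $j<r$, using (8), (9), (11) and the Cauchy–Schwarz inequality. We obtain

$$2^{-r}\Phi_r\ge\Phi_0-C\log n_r\log^3k-C(k\log n_r\log^5k)^{1/2}=\Phi_0-o(k).$$

Together with (7), this proves the proposition. □

### 3.4. Lower bounds for increments

The next result says that the counts cannot be predicted from one another more accurately than under independence.

**Proposition 3.6.** *Let $\gamma>0$. For each $n$, let $\mathcal S_n$ be a non-random collection of at most $n^3$ systems, each equipped with real functions $\Psi_1,\dots,\Psi_k$. Suppose that, uniformly over $\mathcal S_n$,*
$$k\ge(\log n)^{1+\gamma},\qquad kh\to0,\qquad nh/\log n\to\infty.$$
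*Then, with $N=N((0,n])$,*

$$\liminf_{n\to\infty}\ \min_{\mathcal S_n}\ \max_{1\le i\le k}\frac{|N_i-\Psi_i(N_{<i})|}{(2nh\log(k/\log n))^{1/2}}\ge1\qquad\text{a.s.}$$

**Proof.** Fix a small $\varepsilon>0$ and take $M$ from Proposition 3.5. We use good cuts with a new small $\delta\le\varepsilon/6$, and a large constant $K$. Both are chosen below.

For a given system, let $r$ be the largest integer with $(n_r+m)K\log n\le n$. Put $L=\lfloor n/(n_r+m)\rfloor-1$. Then

$$\tfrac12K\log n\le L\le3K\log n,\qquad L2^r\sim nh.$$

By the ergodic theorem, almost surely at most $2\delta n$ points of $[1,n]$ are not good for large $n$. Averaging shows that, for some offset $a\in[1,n_r+m]$, at most $3\delta L$ of the points

$$z_b=a+b(n_r+m),\qquad 0\le b\le L,$$

are not good. Let $\mathcal C$ be the set of the good ones.

There are at most $n^4e^{\eta(\delta)L}$ possible triples (system, $a$, $\mathcal C$), where $\eta(\delta)\to0$ as $\delta\to0$. We take a union bound over them. For a fixed triple, Lemma 3.3(a) lets us compute under $Q_{\mathcal C}$ at the cost of a factor $e^{3\delta(L+1)}$.

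Call the block $(z_{b-1}+m,z_b]$ *free* if $z_{b-1},z_b\in\mathcal C$. There are $L'\ge(1-\varepsilon)L$ free blocks. Under $Q_{\mathcal C}$, their count vectors $N^b$ are i.i.d. and independent of the other pieces.

Let $e_{b,i}\in[0,M2^r]$ be the value of $v_{\sigma_r}$ at the conditional law of $N_i^b$ given $N^b_{<i}$. By Proposition 3.5 and Hoeffding's inequality,

$$Q_{\mathcal C}\Big(\sum_b\sum_ie_{b,i}<(1-2\varepsilon)L'k2^r\Big)\le\exp(-\varepsilon^2L/M^2).$$

If $\delta$ is small and $K$ is large, the total contribution of these events to the union bound is $O(n^{-2})$.

Call $i$ *rich* if $\sum_be_{b,i}\ge(1-3\varepsilon)L'2^r$. Outside the event just estimated, at least $\varepsilon k/M$ indices are rich.

Take a further union bound over the at most $q^{m(L+1)}$ values of the deleted symbols, and condition on the pieces other than the free blocks. Then $N$ equals $\sum_bN^b$ plus a constant vector. Reveal $(N_i^b)_b$ successively for $i=0,1,\dots,k$. Before step $i\ge1$, we know $\Psi_i(N_{<i})$ and whether $i$ is rich, and the $N_i^b$ are conditionally independent.

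Apply Lemma 3.2 with $\kappa=(1-3\varepsilon)/M$ and $u^2=2(1-\varepsilon)\log(k/\log n)$. This is allowed for large $K$, since $u\to\infty$ and $u^2\le2\log n$. At each rich index, the event

$$|N_i-\Psi_i(N_{<i})|\ge(1-5\varepsilon)(2nh\log(k/\log n))^{1/2}$$

has conditional probability at least $(k/\log n)^{\varepsilon-1}$. The probability that at least $\varepsilon k/M$ indices are rich and none of these events occurs is thus at most

$$\exp\{-(\varepsilon/M)(k/\log n)^\varepsilon\log n\}.$$

All the factors in the union bound multiply to $\exp(O(\log k\log n))$, while $k/\log n\ge k^{\gamma/(1+\gamma)}$. The resulting probabilities are summable, and the Borel–Cantelli lemma completes the proof. □

### 3.5. Conclusion of the proofs

*The oscillation modulus.* Take $k=\lfloor1/(h_n\log n)\rfloor$ consecutive cells of length $h_n$ starting at a point of $G$. Use no auxiliary intervals, and let $\Psi_i=nh_n$. By (2), $\log(k/\log n)\sim\log(1/h_n)$. Proposition 3.6 gives Theorem 2.2(i).

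*The supremum norm.* Let $k=\lceil(\log n)^{1+\gamma}\rceil$ and $h=(\log n)^{-1-2\gamma}$, and let $x$ be a density point of $G$. On average over $s\in[0,h)$, only $o(k)$ of the points $x+s+ih$, $0\le i\le3k$, lie outside $G$. So there is a system of $k$ cells whose endpoints all lie in $G$. For these cells $|N_i-nh|\le2n^{1/2}\|\alpha_n\|_G$. By Proposition 3.6, almost surely for large $n$,

$$\|\alpha_n\|_G\ge h^{1/2}=(\log n)^{-1/2-\gamma}.\tag{12}$$

*The ratio bound.* Put $\varrho=n^{-1/2}R_n$, so that $|E_n(y)+V_n(y)-2y|\le\varrho$ on $(0,1)$. If $y=E_n(x)$, then $V_n(y)\le x\le V_n(y+)$. Using the right continuity of $E_n$, and one-sided limits if $y$ is 0 or 1, we get

$$|E_n(E_n(x))-2E_n(x)+x|\le\varrho,\qquad x\in[0,1].\tag{13}$$

Choose $x_0\in G$ with

$$d:=|E_n(x_0)-x_0|\ge(1-1/n)n^{-1/2}\|\alpha_n\|_G.$$

By (12), $d\ge n^{-1/2}/\log n$ eventually. We must show that $\varrho\ge(\frac12-o(1))(d\log n/n)^{1/2}$, so we may assume that $\varrho\le(d\log n/n)^{1/2}$.

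Consider the orbit $x_{j+1}=E_n(x_j)$. By (13), its second differences are at most $\varrho$ in absolute value. If $\varrho\le d^2/8$, its first $\lfloor4/d\rfloor+1$ steps have the same sign and size at least $d/2$, which is impossible in $[0,1]$. Hence $d\le4(\log n/n)^{1/3}$.

The numbers $y_j=nx_j$, $j\ge1$, are integers. Put

$$D=y_2-y_1,\qquad k=\lfloor n^{1/8}/\log^3n\rfloor,\qquad z=\lceil|D|/\log^3n\rceil,\qquad p_j=y_1+(j-1)D.$$

Then $|D|\sim nd$, and $|y_j-p_j|\le k^2n\varrho\le z$ for $j\le k+1$.

Divide the zones $((p_j-z)/n,(p_j+z)/n]$, $1\le j\le k+1$, into auxiliary intervals of length $1/n$. Let $A_j$ be the interval between the $j$th and the $(j+1)$th zone. For large $n$ this is a system with $h\sim d$, and it depends only on $(y_1,y_2)$.

The half-open interval between $x_j$ and $x_{j+1}$ contains exactly $|y_{j+2}-y_{j+1}|$ observations. It is the union of $A_j$ and some auxiliary intervals determined by $y_j$ and $y_{j+1}$. By induction, $y_{j+1}$ is a function of $y_1$, $y_2$ and $N_{<j}$.

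Let $\Psi_j(N_{<j})$ be $|y_{j+1}-y_j|$ minus the number of observations in those auxiliary intervals. Set $\Psi_j=0$ for arguments at which this recursion leaves the zones. By (13),

$$|N_j-\Psi_j(N_{<j})|\le n\varrho,\qquad 1\le j\le k.$$

Let $\mathcal S_n$ consist of all the systems, with their functions $\Psi_j$, that this recipe produces from pairs $(y_1,y_2)\in\{0,\dots,n\}^2$ with $n^{1/3}\le|D|\le n^{3/4}$. This collection is non-random. Proposition 3.6 gives

$$n\varrho\ge(1-o(1))\big(2nd\cdot\tfrac18\log n\big)^{1/2},$$

which is Theorem 2.2(ii). Theorem 2.1 follows from this bound and (12). □

## 4. Proof of Theorem 2.3

We first construct sequences of signs that are nearly independent but eventually have small partial sums. We then use them to choose the binary digits of $U_t$.

### 4.1. Sequences of signs

**Lemma 4.1.** *For every sufficiently large $\Lambda$ there is a stationary sequence $\zeta_t\in\{-1,1\}$ with mean zero, in which both signs occur infinitely often in both directions, with the following properties. Here $S_n^*=\max_{i\le n}|\zeta_1+\dots+\zeta_i|$, and the constants do not depend on $\Lambda$.*

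(i) $I(\zeta_{\le0};\zeta_{>0})\le C/\Lambda$.

(ii) $\|S_n^*\|_p\le C_{p,\gamma}n^{1/2}\min(1,\Lambda/\log2n)^\gamma$ *for $p\ge4$ and $0<\gamma<1/2$.*

(iii) $P(S_n^*>1+xn^{1/2})\le2e^{-x^2/8}$ *for $n\le e^\Lambda$ and $x>0$.*

**Proof.** Each time receives a random label, and the signs with label $s$ slowly cancel the error left by the smaller labels.

For $s\ge1$, put $q_s=9\cdot10^{-s}$ and $L_s=\lceil\exp(\Lambda s^210^s)\rceil$. Let $a_s$ be the probability distribution on the integers of $[L_s,L_s^2]$ with weights proportional to $1/u$. Then $a_s(u)\le1/(u\log L_s)$. Let $[y]_s$ denote $y$ clipped to $[-L_s^{-1/4},L_s^{-1/4}]$.

Let $\kappa_t$ and $W_t$, $t\in\mathbb Z$, be independent, with $P(\kappa_t=s)=q_s$ and $W_t$ uniform on $(-1,1)$. Starting from $Y^{(1)}=0$, define recursively in $s$

$$x_t^{(s)}=1_{\{\kappa_t=s\}}\operatorname{sign}\big(W_t-[Y_t^{(s)}]_s/q_s\big),\qquad Z^{(s)}=x^{(s)}+Y^{(s)},\qquad Y^{(s+1)}=a_{s+1}*Z^{(s)}.$$

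Put $\zeta_t=\sum_sx_t^{(s)}$. All these sequences are stationary, and they are centered because of the symmetry $W\mapsto-W$. The variables $Y_t^{(s)}$ and $Z_t^{(s)}$ are bounded by $s$ and depend only on the innovations at times in $[t-2L_s^2,t]$.

Given the past, $x_t^{(s)}$ has mean $-[Y_t^{(s)}]_s$. So the conditional mean of $\zeta_t$ is at most $\sum_sL_s^{-1/4}\le e^{-\Lambda}$ in absolute value. Both signs therefore occur infinitely often in both directions, and Azuma's inequality gives (iii).

Next we show that, for $p\ge2$ and all finitely supported weights $w$,

$$\Big\|\sum_tw_tZ_t^{(s)}\Big\|_p+\Big\|\sum_tw_tx_t^{(s)}\Big\|_p\le C_p\big(q_s^{1/2}\|w\|_{\ell^2}+q_s^{1/p}\|w\|_{\ell^p}\big).\tag{14}$$

Write
$$Z^{(s)}=\big(x^{(s)}+[Y^{(s)}]_s\big)+\big(Y^{(s)}-[Y^{(s)}]_s\big).$$
The first part consists of bounded martingale differences with conditional variances at most $q_s$. It obeys (14) by the Burkholder–Rosenthal inequality.

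For the second part, let $s\ge2$. The sequence $Z^{(s-1)}$ has dependence range $O(L_s^{1/5})$, and $\sum_ua_s(u)^2\le1/L_s$. Hoeffding's inequality for finitely dependent variables gives

$$P(|Y_t^{(s)}|>L_s^{-1/4})\le2\exp(-L_s^{1/4}).$$

Splitting the times into $2L_s^2+1$ residue classes, we see that the second part contributes at most
$$C_pL_s^2\,s\exp(-L_s^{1/4}/p)\|w\|_{\ell^2}\le C_pq_s^{1/2}\|w\|_{\ell^2}.$$
This proves (14) for $Z^{(s)}$. It follows for $x^{(s)}=Z^{(s)}-a_s*Z^{(s-1)}$, because convolution with $a_s$ contracts the norms of $w$.

To prove (ii), write

$$\zeta=Z^{(s)}+\sum_{r>s}x^{(r)}+\sum_{r<s}\big(Z^{(r)}-a_{r+1}*Z^{(r)}\big).$$

The partial sums of the last term telescope and are bounded by $2s^2L_s^2$. This term is absent if $s=1$, and then (14) gives $\|\zeta_1+\dots+\zeta_n\|_p\le C_pn^{1/2}$.

If $n\ge L_1^8$, take the largest $s$ with $L_s^8\le n$. Then $\log n\le C\Lambda s^210^s$, so $q_s^{1/2}\le C_\gamma(\Lambda/\log n)^\gamma$. By (14),

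$$\|\zeta_1+\dots+\zeta_n\|_p\le C_p\big((q_sn)^{1/2}+n^{1/4}\log n\big).$$

If $n<L_1^8$, then $\log 2n\le C\Lambda$. Thus, for all $n$, the partial sum has norm at most $C_{p,\gamma}f(n)$, where $f(n)=n^{1/2}\min(1,\Lambda/\log2n)^\gamma$.

Since $f(n')\le C(n'/n)^{1/3}f(n)$ for $n'\le n$, dyadic chaining gives

$$\|S_n^*\|_p\le C\sum_{2^i\le n}(n/2^i)^{1/p}f(2^i)\le Cf(n).$$

To prove (i), note that $Y^{(s)}$ is a linear function of the past of $(\kappa,\zeta)$:

$$Y^{(s)}=\sum_{r<s}a_{s,r}*x^{(r)},\qquad a_{s,r}=a_s*\dots*a_{r+1}.$$

The kernel $a_{s,r}$ is a mixture of right translates of $a_s$ by at most $L_s$. So it is supported in $[L_s,2L_s^2]$ and is at most $2/(u\log L_s)$. Consequently $\sum_uu\,a_{s,r}(u)^2\le C/\log L_s$.

Let $\tilde Y^{(s)}$ be the same linear function with all $x_t^{(r)}$, $t\le0$, replaced by zero. By (14) with $p=2$,

$$\Big(\sum_{t\ge1}\mathrm E\big(Y_t^{(s)}-\tilde Y_t^{(s)}\big)^2\Big)^{1/2}\le C\sum_{r<s}q_r^{1/2}\Big(\sum_uu\,a_{s,r}(u)^2\Big)^{1/2}\le\frac C{(\log L_s)^{1/2}}.$$

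Let $Q$ be the law of $(\kappa_t,\zeta_t)_{t\ge1}$ generated with $\tilde Y$ in place of $Y$. It does not depend on the past. So the information between the past and the future of $(\kappa,\zeta)$ is at most the mean relative entropy of the conditional law of the future with respect to $Q$.

Two signs with means in $[-1/2,1/2]$ have relative entropy at most $C$ times the squared difference of their means. By the chain rule, the information is at most

$$C\sum_{s\ge2}\frac1{q_s}\sum_{t\ge1}\mathrm E\big(Y_t^{(s)}-\tilde Y_t^{(s)}\big)^2\le C\sum_s\frac1{q_s\log L_s}\le\frac C\Lambda.\qquad\square$$

### 4.2. Construction of the sequence

To each vertex $v$ at level $b\ge0$ of the binary tree, attach an independent sequence $\zeta^v$ from Lemma 4.1 with

$$\Lambda=\Lambda_02^b(b+1)^2,$$

where $\Lambda_0$ is large.

Every time $t\in\mathbb Z$ enters at the root. Number the times that reach $v$ consecutively, giving the number 1 to the first positive one. The $i$th of them goes to the left or right child of $v$ according to $\zeta_i^v$. Let $U_t$ be the number whose binary digits are the path of $t$.

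Alternating signs would give a sequence of van der Corput type. For another way of reducing discrepancy by balancing dyadic intervals, see [7].

A shift of time shifts $\zeta^v$ by one step or not at all, according to a rule that depends only on the ancestors of $v$. By induction on the level, this preserves the joint law of the $\zeta^v$. So $(U_t)$ is stationary. The digits of $U_1$ are independent and fair, so $U_1$ is uniform.

The past of $(U_t)$ is a function of the pasts of the $\zeta^v$, and likewise for the future. Hence

$$I(U_{\le0};U_{>0})\le\sum_b\frac{C2^b}{\Lambda_02^b(b+1)^2}\le10^{-4}$$

for large $\Lambda_0$. The inequality $\beta\le I^{1/2}$ ([5], (1.18)) gives $\beta(1)\le1/100$.

An invariant event $D$ belongs, up to null sets, to both the past and the future. So $P(D)(1-P(D))\le1/100$. It follows that the invariant $\sigma$-field has an atom $D$ with $P(D)\ge9/10$. Under $P(\cdot\mid D)$, the sequence is stationary and ergodic, and its past–future information is at most $10^{-4}/P(D)$. In particular, $\beta(1)<1/2$.

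By a theorem of Berbee ([3], Chapter 4; see also [5], Section 4), every stationary ergodic sequence satisfies $\lim\beta(m)=1-1/p$ for some $p\in\{1,2,\dots,\infty\}$. Therefore $\beta(m)\to0$ under $P(\cdot\mid D)$.

The bounds below hold almost surely under $P$, hence under $P(\cdot\mid D)$. With the ergodic theorem, they also show that the marginal law remains uniform under $P(\cdot\mid D)$.

### 4.3. Conclusion of the proof

Let $2^{j-1}<n\le2^j$ and $0<\varepsilon<1/2$. For $b\le j$, let $T_b$ be the maximum of $S^*_{2^{j+1-b}}$ over the vertices at level $b$.

If $2^b\le j$, Lemma 4.1(ii) gives $\|T_b\|_p\le C2^{j/2}j^{1/p-\gamma}\log j$. Take $p$ large and $\gamma$ close to $1/2$. If $2^b>j$, apply Lemma 4.1(iii) with $x=8b^{1/2}$. By the Borel–Cantelli lemma, almost surely for large $j$,

$$T_b\le2^{j/2}j^{-1/2+\varepsilon}\quad(2^b\le j),\qquad T_b\le Cb^{1/2}2^{(j-b)/2}\quad(2^b>j).\tag{15}$$

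In particular, $T_b\le Cj^{1/2}2^{(j-b)/2}$ for all $b\le j$.

Put $b^*=\lfloor9j/10\rfloor$. By induction on $b\le b^*$, each vertex at level $b$ is reached by

$$n2^{-b}+O(j^{1/2}2^{(j-b)/2})\le2^{j+1-b}$$

of the times $1,\dots,n$. Its imbalance $\Delta_v$, the number of these times sent left minus the number sent right, therefore satisfies $|\Delta_v|\le T_b$.

Let $\phi_v$ be the tent function of height $1/2$ on the dyadic interval of $v$. Linear interpolation at level $b^*$ gives, uniformly in $y$,

$$n^{1/2}\alpha_n(y)=\sum_{b<b^*}\ \sum_{v\text{ at level }b}\Delta_v\phi_v(y)+O(n^{1/10}).$$

By (15), $\|\alpha_n\|\le(\log n)^{-1/2+2\varepsilon}$ eventually. Moreover, uniformly in $h$,

$$\omega_n(h)\le n^{-1/2}\sum_{b<b^*}\min(1,2^bh)T_b+O(n^{-2/5})\le C(h\log n)^{1/2}+O(n^{-2/5}).$$

Finally,
$$u_n(y)=\alpha_n(V_n(y))-n^{1/2}\big(E_n(V_n(y))-y\big).$$
The last term is bounded by the largest jump of $\alpha_n$, and $|V_n(y)-y|\le n^{-1/2}\|\alpha_n\|$. Thus

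$$R_n\le2\omega_n(n^{-1/2}\|\alpha_n\|)\le Cn^{-1/4}(\log n)^{1/4+\varepsilon}.$$

Since $\varepsilon$ is arbitrary, the theorem follows. □

## 5. Proof of Theorem 2.4

Take $M$ from Lemma 3.4 with $\varepsilon=1/2$, and use the systems constructed for (12). For arbitrarily small $h$, we obtain an interval $A_*$ of length $h$, with endpoints in $G$, such that $v_{\sigma_0}(Z_0)\ge1/2$. Here $Z_j$ denotes the number of visits to $A_*$ in $t_j=2^jn_0$ steps, and $\sigma_j^2=M2^j$.

Put $p_j=\lceil t_j^{1/4}\rceil$. Apply Berbee's lemma with a gap of length $p_j$. It couples $Z_{j+1}$ with the sum of two independent copies of $Z_j$, in such a way that Lemma 3.1(c) applies with $\sigma=\sigma_{j+1}$ and

$$\vartheta_j=\beta(p_j)+2p_jh2^{-j/2}\le C(j+\log(1/h))^{-a}+Ch^{3/4}2^{-j/4}.$$

Since $a>1$, we have $\sum_j\vartheta_j\log(e/\vartheta_j)\to0$ as $h\to0$. By (5) and Lemma 3.1(c), we can fix $h$ so that

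$$v_{\sigma_j}(Z_j)\ge2^j/4\qquad\text{for all }j.$$

Divide the positive times into consecutive groups, indexed by $j\ge2$. The $j$th group consists of $K_j=\lceil K\log j\rceil$ blocks of length $t_j$, each preceded by a gap of length $p_j$. Since $\sum_jK_j\beta(p_j)<\infty$, almost surely all but finitely many blocks agree with independent copies.

For large $K$, Lemma 3.2 applies with $u^2=\log j$. With probability at least $j^{-1/2}$, the number of visits to $A_*$ in the copies of the $j$th group differs from its mean by at least $c(K_j2^j\log j)^{1/2}$. These events are independent, so infinitely many of them occur. The gaps contribute at most $K_jp_j=o(2^{j/2})$.

The $j$th group begins after time $t_{j-1}$ for $j\ge3$, and ends before time $CK_j2^j$. Whenever the above event occurs for large $j$, one of its two endpoints $n$ satisfies

$$\|\alpha_n\|_G\ge c(\log j)^{1/2}\ge c'(\log\log n)^{1/2}.$$

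This proves the first assertion. The second follows from Theorem 2.2(ii). □

## 6. Remarks

***Remark 6.1.*** Let $X_t=\sum_{k\ge0}c_k\epsilon_{t-k}$ satisfy the assumptions of Theorem 2.1 of [10]. Then $\mathrm E\epsilon_0^2<\infty$ and $\sum_{k\ge i}|c_k|=O(i^{-3/2-\eta})$ for some $\eta>0$. Assume also that $\sum c_kz^k\ne0$ for $|z|\le1$ and that the innovation density satisfies $\int|f_\epsilon(x+t)-f_\epsilon(x)|\,dx\le C|t|$. By [12],

$$\beta(m)\le C\sum_{i\ge m}\Big(\sum_{k\ge i}|c_k|\Big)^{2/3},$$

which decays polynomially. So Theorem 2.4 applies.

The conclusion extends to the general quantile process on an interval $(a,b)$, which is the object studied in [10]. For these processes $\|\alpha_n\|=O((\log\log n)^{1/2})$ almost surely, by [10]. The upper bound on $d$ in Section 3.5 is then automatic. If $G\subset(a,b)$, the rest of that argument uses $\alpha_n-u_n$ only on a compact subinterval of $(a,b)$. There, Kiefer's conditions and Taylor's formula show that the density-weighted general quantile process differs from $u_n$ by $O(n^{-1/2}\log\log n)$. Hence $O(b_n)$ cannot be replaced by $o(b_n)$ for any of these processes.

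***Remark 6.2.*** In the example of Theorem 2.3, $\|\alpha_n\|\to0$ almost surely. Thus the empirical process of an absolutely regular sequence with a continuous marginal can have the zero process as its limit, and the constant in its uniform law of the iterated logarithm can vanish. By Theorem 2.2(i), its oscillations in the range (2) are still asymptotically at least as large as under independence.

***Remark 6.3.*** The constant in Theorem 2.2(i) and the two logarithmic exponents in Theorem 2.1 are sharp. We do not claim this for the constant $1/2$ in Theorem 2.2(ii) or for the condition $a>1$ in Theorem 2.4, and we have not identified the factors $(\log n)^{o(1)}$. The proofs rely on total variation and do not cover sequences that are only strongly mixing.

## Appendix

**Proof of Lemma 3.1.** (a) Fix $i$, and let $\mathcal B$ be generated by $N_i+\sigma g$, $N_{<i}$ and $\mathcal A$. The loss in the $i$th term is

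$$\sigma^2\|\mathrm E(g\mid\mathcal B,Y)-\mathrm E(g\mid\mathcal B)\|_2^2.$$

Split $g$ into $g1_{\{|g|\le T\}}$ and the rest. For the first part, Pinsker's inequality bounds the squared norm by $2T^2I(g;Y\mid\mathcal B)$. For the rest, it is at most $\tau(T)$. Since the noise is independent, (4) gives

$$I(g;Y\mid\mathcal B)=I(N_i;Y\mid\mathcal B)\le I(N_i;Y\mid N_{<i},\mathcal A).$$

Sum over $i$ and use the chain rule.

(b) Let $g'$ be a second independent normal variable. Let $\mathcal B$ be generated by $N_i+\sigma g$, $N_i'+\sigma g'$, $N_{<i}$, $N'_{<i}$ and $\mathcal A$. The $i$th term on the left of the inequality is at least $\sigma^2\mathrm E\operatorname{Var}(g+g'\mid\mathcal B)$.

We have $\sigma^2\mathrm E\operatorname{Var}(g\mid\mathcal B)\ge v_\sigma(N_i\mid N_{<i},\mathcal A,N')$. By (a) and the bound $\mathcal V_\sigma\le k\sigma^2$, these terms sum to at least

$$\mathcal V_\sigma(N\mid\mathcal A)-\sigma^2\{4T^2\min(I,k)+2k\tau(T)\},$$

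and $\min(I,k)\le(kI)^{1/2}$. The same holds for $g'$.

Put $I_i=I(N_i;N'\mid N_{<i},\mathcal A)$. By (4), $I(g;g'\mid\mathcal B)\le I_i$. Truncation and Pinsker's inequality give

$$\mathrm E|\operatorname{Cov}(g,g'\mid\mathcal B)|\le2T^2I_i^{1/2}+2\tau(T)^{1/2}.$$

Since $\sum_iI_i\le I$, we have $\sum_iI_i^{1/2}\le(kI)^{1/2}$, and (b) follows.

(c) We may take $\sigma=1$. Given $(X,X')$, couple standard normal variables $g$ and $g'$ so that $W=X+g$ and $W'=X'+g'$ differ with conditional probability at most $\min(1,|X-X'|)$. The event $D=\{W=W',\ |X-X'|\le1\}$ then has $P(D^c)\le2\vartheta$.

Let $f(W')$ be $\mathrm E(g'\mid W')$ clipped to $[-T,T]$. Then $\mathrm E(g'-f(W'))^2\le v_1(X')+4\tau(T)$. On $D\cap\{|g|\le T\}$,

$$(g-f(W))^2\le(g'-f(W'))^2+4T|X-X'|.$$

Therefore

$$v_1(X)\le\mathrm E(g-f(W))^2\le v_1(X')+C(T^2\vartheta+\tau(T)).$$

Take $T^2=4\log(e/\vartheta)$, and exchange the roles of $X$ and $X'$. □

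**Proof of Lemma 3.2.** We use Kolmogorov's lower exponential inequality ([13], Theorem 5.2.2). It states that for each $\eta>0$ there are $x_0,c_0>0$ with the following property. If $S$ is a sum of independent centered variables bounded by $B$, with $\operatorname{Var}S=s^2$, then

$$P(S>xs)\ge e^{-(1+\eta)x^2/2}\qquad\text{for }x_0\le x\le c_0s/B.$$

Let $W_b=Z_b+\sigma g_b$, with independent standard normal $g_b$. Let $\mathcal B_b$ be generated by $W_b$ and $g_b1_{\{|g_b|>T\}}$. On $\{|g_b|\le T\}$ we have $\mathrm E(g_b\mid\mathcal B_b)=f_b(W_b)$ for some function with $|f_b|\le T$. Hence

$$v_\sigma(Z_b)\le\sigma^2\mathrm E(g_b-f_b(W_b))^2\le\mathrm E\operatorname{Var}(Z_b\mid\mathcal B_b)+4\sigma^2\tau(T).$$

Fix $T$ with $4\tau(T)\le\kappa\varepsilon/4$. Given all the $\mathcal B_b$, the $Z_b$ are independent and lie within $2\sigma T$ of their means. Their conditional variances are independent and bounded by $\sigma^2T^2$.

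We may assume that $L\ge(u_0/c)^2$ is large. By Chebyshev's inequality, with probability at least $1/2$ the sum $s^2$ of the conditional variances is at least $(1-\varepsilon/2)^2\kappa L\sigma^2$.

On this event, apply Kolmogorov's inequality with $x=u(1-\varepsilon)/(1-\varepsilon/2)$ and a small $\eta$. If $u_0$ is large and $c$ is small, each of the two tails beyond $xs$ has conditional probability at least $2e^{-u^2/2}$. One of these tails lies at distance at least $xs$ from $z$, which proves the lemma. □
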